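# Scheduling by One Number: Stability and Backlog of Reward-Only Improper Learning in Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheduler that combines given controllers in an unknown multi-hop queueing network while observing only its reward, the total backlog. We assume bounded arrivals and services, a fixed routing matrix, and controllers whose mean service rates are fixed and do not depend on the queues. Arrival rates may vary arbitrarily, but do not react to the scheduler.

We give a parameter-free softmax policy gradient algorithm that is stable whenever the long-window averages of the arrival rates stay a fixed distance inside the capacity region of the controllers. For constant or slowly varying rates, a tuned version has polynomial average backlog. For arbitrary rates our bound is exponential, and we prove that this is unavoidable. On a tandem line with $N$ queues and inverse-polynomial slack, every reward-only scheduler has average backlog $2^{\Omega(\sqrt N)}$ for some admissible rates, although seeing the queues allows backlog $O(N^2)$. The stability result extends to queue-aware controllers, within the region spanned by their guaranteed service rates.

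## 1 Introduction

Classical throughput-optimal scheduling rests on detailed information. MaxWeight and backpressure [3] read every queue length, and they know what each schedule serves and where served packets go. Zaki, Mohan, Gopalan and Mannor [1, 2] proposed a "top-down" alternative, which treats the network and a menu of controllers as black boxes and tunes a random mixture of the controllers by policy gradient. The gradient estimator in [1] uses only the reward, which is minus the total backlog. If the controllers also ignore the queues, the whole control loop runs on one number.

Simulations with two queues in [1] show this loop stabilizing a system in which each controller alone is unstable, and following changes in the arrival rates. The convergence theorem there needs a finite state space and exact gradients, so it explains neither observation. This leaves open the question on which the approach depends: how much capacity, and how much delay, does a scheduler give up by seeing only its reward?

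We answer it for multi-hop networks with fixed routing, queue-agnostic controllers, and arrival rates chosen in advance.

1. **No capacity is lost.** One algorithm, which knows only the number of controllers, is stable for all rates whose long-window averages have positive slack. There is no limit on how fast the rates change (Theorem 1).
2. **Slow variation costs polynomial backlog**, when the algorithm is tuned using bounds on the network size and the slack (Theorem 3).
3. **Arbitrary variation can cost exponential backlog**, for every reward-only scheduler, even one that knows the network (Theorem 4).

The algorithm runs on a single trajectory, with no resets and no stabilizing fallback. It is a new relative of the algorithm in [1], and our guarantees do not apply to the original.

**Related Work.** Neely [4] treats arbitrary traffic with full queue information. Huang, Golubchik and Huang [5] and Dai and Huang [6] allow unknown service rates that vary in time, which we do not, but their schedulers use individual queue lengths. Mohan, Gopalan and Kumar [7] reduce the feedback to one emptiness bit per queue for a class of interference graphs. Wang, Zhang and Ying [8] optimize policies from scalar cost evaluations, and obtain stability from a backpressure guard that reads the full state. To our knowledge, throughput optimality from the total backlog alone was not known for general networks, nor was an exponential lower bound for this feedback.

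Several of our tools are borrowed. The gradient estimate is a simplex version of that of Flaxman, Kalai and McMahan [9]; see [10] for another polytope. The use of a random time scale to make an arbitrary sequence look regular is due to Drucker [11] and to Feige, Koren and Tennenholtz [12]. Lemma 1 is a discrete form of standard estimates for reflection maps [13, 14]. Gaitonde and Tardos [15] derive queue stability from no-regret guarantees in a different model.

## 2 System Setting

There are $N$ queues and $M\ge2$ controllers $K_1,\dots,K_M$. We write $|\cdot|$ for the $\ell_1$ norm, $e_j$ for a unit vector, and $\mathcal P$ for the probability simplex on $[M]$. The initial queue vector $Q(0)$ is fixed and arbitrary.

In slot $t$ the scheduler picks a controller $m_t$, which offers service $S(t)\in\{0,\dots,C\}^N$. Queue $i$ releases $D_i(t)=\min\{Q_i(t),S_i(t)\}$ packets. Each of them, independently of everything else, joins queue $j$ with probability $R_{ij}$ or leaves with probability $r_i=1-\sum_jR_{ij}$. External arrivals $A(t)\in\{0,\dots,C\}^N$ are then added, giving $Q(t+1)$. Multiclass networks are included by taking one queue per class.

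Let $\mathcal F_t$ be the entire history before $m_t$ is drawn. We assume
$$\mathbb E[S(t)\mid\mathcal F_t,m_t]=\mu^{m_t},\qquad \mathbb E[A(t)\mid\mathcal F_t,m_t]=\lambda(t),\tag{1}$$
for fixed vectors $\mu^1,\dots,\mu^M$ and a deterministic sequence $\lambda(\cdot)$. Controllers satisfying (1) are called *queue-agnostic*. The sequence $\lambda(\cdot)$ may be chosen with knowledge of the algorithm, but not of its random choices.

**Reward-Only Schedulers.** The total backlog is $X(t)=|Q(t)|$. It changes by at most $G:=NC$ per slot. A scheduler is *reward-only* if $m_t$ is a function of $X(0),\dots,X(t)$ and private randomness. It is *stable* if
$$\bar X:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X(t)<\infty .$$
We use the time average because the discounted backlog is finite under every policy.

**The Capacity Region.** For $p\in\mathcal P$ put $\mu(p)=\sum_mp_m\mu^m$, and define
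$$\Lambda=\{\lambda\ge0:\ v=\lambda+R^\top v\ \text{ and }\ 0\le v\le\mu(p)\ \text{ for some }v\text{ and some }p\in\mathcal P\}.$$
No scheduler, however well informed, is stable at a constant rate outside $\Lambda$. Indeed, stability gives $\mathbb EX(T)/T\to0$ along a subsequence, and limit points of the mean departure rates and controller frequencies then supply $v$ and $p$. If the menu contains all feasible schedules, $\Lambda$ is the usual capacity region for the given routing.

**Admissible Rates.** In the spirit of adversarial queueing theory [16], we call $\lambda(\cdot)$ *$(w,\varepsilon)$-admissible*, with $\varepsilon>0$, if its average $\bar\lambda$ over every interval of at least $w$ slots satisfies
$$\bar\lambda+\varepsilon e_j\in\Lambda\quad\text{for all }j\in[N].$$
For the single server of [1] with the controllers "always serve $i$", this says $\sum_i\bar\lambda_i\le1-\varepsilon$. An admissible sequence need not be stabilized by any fixed mixture. Admissibility implies $\varepsilon\le C$. We set
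$$\kappa=G/\varepsilon\ge1,\qquad n_0=\max\{w,\ (20M^3G\kappa)^4\}.$$

## 3 Scheduling via Random-Horizon Policy Gradients

**The Approach.** Suppose one mixture $p$ is held for a long block of slots. The expected growth of $X$ over the block is then close to a convex function of $p$. If some queue is long and the arrival rates are steady, this function is negative at a suitable mixture, so a gradient method can drain the network without locating the long queue. The arrival rates need not be steady on any prescribed time scale. They are nearly steady on most scales, however, so the algorithm draws its scale at random.

> **Algorithm 1 (Random-Horizon PG): one frame, with integer parameters $n\ge2$ and $L\ge1$**
>
> 1. The frame has $n^{2L}$ slots. Set $\alpha=n^{-1/4}$ and $\eta=n^{-1/2}$.
> 2. Draw $k$ uniformly from $\{1,\dots,L\}$. Cut the frame into *epochs* of $n^{2k}$ slots, and each epoch into $n$ *blocks* of $H=n^{2k-1}$ slots.
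> 3. At the start of each epoch set $\theta=0\in\mathbb R^M$. In each block:
>    - Set $\pi=\operatorname{softmax}(\theta)$.
>    - Draw $J$ uniformly from $[M]$, and $U$ uniformly from the facet $\{u\in\mathcal P:u_J=0\}$.
>    - In every slot, draw the controller independently from $(1-\alpha)\pi+\alpha U$.
>    - Let $y$ be the change of $X$ over the block, divided by $H$. Update $\theta_J\leftarrow\theta_J+\eta y$.

Thus a controller gains weight when omitting it from the perturbation is followed by growth.

Frames are run one after another. The *tuned* version keeps $(n,L)$ fixed. The *parameter-free* version reads $X$ at the start of each frame, takes the largest $L\ge1$ with $2^{4L^2}\le X$ (or $L=1$ if there is none), and sets $n=2^L$.

### 3.1 Stability of Random-Horizon PG

**Theorem 1 (Throughput Optimality).** *Assume (1), and let $\lambda(\cdot)$ be $(w,\varepsilon)$-admissible.*

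*(a) The parameter-free version, which knows only $M$, is stable. It has $\bar X\le16\kappa\,2^{4L_1^2}$, where $L_1=\lceil\max\{16\kappa^2,\log_2n_0\}\rceil$.*

*(b) The tuned version with $n\ge n_0$ and $L\ge16\kappa^2$ has $\bar X\le48\kappa^2G\,n^{2L}$.*

Every constant rate in the interior of $\Lambda$ is admissible for some $\varepsilon$, so the region is the largest possible up to its boundary. All proofs are in the appendices.

### 3.2 Queue-Aware Controllers

A menu may also contain controllers that read the queues, such as Longest Queue First. Replace the first condition of (1) by
$$\mathbb E[S(t)\mid\mathcal F_t,m_t]\ge\mu^{m_t}\ge 0,\tag{2}$$
and define $\Lambda$ from these *guaranteed* rates. An empty queue may be regarded as being offered $C$, so (2) constrains only nonempty queues. Any controller can be added to the menu with $\mu^m=0$.

The growth of $X$ need no longer be nearly convex in $p$, so we change step 3. Put $\rho=\lfloor n^{1/(4M)}\rfloor$. In each epoch, run a fresh copy of the bandit algorithm Exp3 over the mixtures whose entries are multiples of $1/\rho$. Each arm is held for one block, and its loss is $y$ clipped to $[-\rho,\rho]$.

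**Theorem 2 (Queue-Aware Controllers).** *Under (2), Theorem 1 holds for this variant, with $n_0$ replaced by $\max\{n_0,\lceil32M\kappa\rceil^{4M}\}$. The guaranteed rates need not be known.*

## 4 The Price in Backlog

### 4.1 Constant and Slowly Varying Arrival Rates

When the rates change slowly, one time scale suffices.

**Theorem 3 (Polynomial Backlog).** *Assume (1), and let $\lambda(\cdot)$ be $(w,\varepsilon)$-admissible. Run Algorithm 1 with $L=1$ and $n\ge n_0$, and put $W=\lceil8\kappa\rceil n^2$. If $\sum_{t\in I}|\lambda(t+1)-\lambda(t)|\le G$ for every interval $I$ of $W$ slots, then*
$$\bar X\le48\kappa^2GW.$$

For $n=\lceil n_0\rceil$ this is polynomial in $N,M,C,w$ and $1/\varepsilon$. The hypothesis covers constant rates, and also arbitrary jumps at least $W$ slots apart. These are the two kinds of traffic simulated in [1].

### 4.2 Arbitrarily Varying Arrival Rates

Without a restriction on variation, no reward-only scheduler has a polynomial guarantee.

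**Theorem 4 (Exponential Lower Bound).** *For each $L\ge1$ there is a tandem line with deterministic queue-agnostic controllers and*
$$N=16L(L+1),\qquad M=2L,\qquad C=N+1,\qquad \varepsilon=\frac1{56L^2(N+1)},$$
*together with a family of arrival processes satisfying (1) with $(1,\varepsilon)$-admissible rates, such that the following hold.*

*(a) Every reward-only scheduler has $\bar X\ge2^L$ for some member of the family. This holds even if the scheduler knows the network and the family.*

*(b) A scheduler that knows the network and sees $Q(t)$ can keep $X(t)\le2N(C+1)$ at all times, for every member, from an empty start.*

Hence, over all instances in which $N,M,C,w$ and $1/\varepsilon$ are at most $s$, the best backlog guarantee for reward-only scheduling is $\exp(s^{\Theta(1)})$.

The mechanism resembles the bullwhip effect in supply chains [17]. An upstream disturbance affects $X$ only after it has reached the exit, and downstream stock delays it on the way. A part of the line that is observed late must hold stock of its own to avoid wasting service. That stock delays news from further upstream still more, and the required stock doubles at each level.

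## 5 Conclusion

With fixed routing, queue-agnostic controllers and non-reactive traffic, the reward alone supports the full capacity region. The worst-case backlog is polynomial for slowly varying traffic and exponential for arbitrary traffic.

Our constants are far from practical, and we do not prove convergence to the delay-optimal mixture. The powers of $s$ in the upper and lower exponential bounds do not match. It also remains open whether single-hop networks force exponential backlog, and whether capacity survives traffic that reacts to the scheduler.

## Appendix A: A Convex Model of One Block

For sequences $x(t),c(t)\in\mathbb R^N$, let $d=\Psi(x,c)$ be defined by $d(0)=0$ and
$$d(t+1)=\min\{d(t)+c(t),\ x(t)+R^\top d(t)\},$$
with the minimum taken coordinatewise.

**Lemma 1 (Comparison).** *If $d=\Psi(x,c)$ and $d'=\Psi(x',c')$, then $\langle r,d'(H)-d(H)\rangle\le\sum_i\xi_i$, where*
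$$\xi_i=\max_{t<H}\big(x_i'(t)-x_i(t)\big)^++\max_{0\le t_1\le t_2\le H}\ \sum_{t_1\le t<t_2}\big(c_i'(t)-c_i(t)\big).$$

*Proof.* Let $\gamma_i=\max_{t\le H}(d_i'(t)-d_i(t))\ge0$. Fix $i$ and $t_2\le H$. Let $t_1\le t_2$ be the last time at which $d_i(t_1)$ equals the second term of its defining minimum, with $t_1=0$ if there is none. In both cases
$$d_i'(t_1)-d_i(t_1)\le\max_{t<H}(x_i'(t)-x_i(t))^++(R^\top\gamma)_i.$$
From $t_1$ to $t_2$, $d_i$ grows by exactly $\sum c_i(t)$, and $d_i'$ by at most $\sum c_i'(t)$. Therefore $\gamma\le\xi+R^\top\gamma$. Summing coordinates gives $\langle r,\gamma\rangle\le\sum_i\xi_i$. ∎

Consider a block of $H$ slots that starts with queue vector $q$, and measure time from its start. Put $a(t)=\sum_{s<t}\lambda(s)$ and
$$d^p=\Psi(q+a,\mu(p)),\qquad f(p)=\frac{|a(H)|-\langle r,d^p(H)\rangle}{H}.$$

**Lemma 2 (Block Model).**

*(i) The function $f$ is convex and piecewise linear, and $|f(p)-f(p')|\le|\mu(p)-\mu(p')|$.*

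*(ii) If $p$ is played throughout the block, then, conditionally on the past, $|\mathbb Ey-f(p)|\le5G/\sqrt H$. Under (2) we still have $\mathbb Ey\le f(p)+5G/\sqrt H$.*

*(iii) Suppose $q_j\ge\varepsilon H$, and $v=\bar\lambda+\varepsilon e_j+R^\top v$ with $\bar\lambda\ge0$ and $0\le v\le\mu(p^*)$. Let $\zeta_i=\max_{t\le H}|a_i(t)-t\bar\lambda_i|$. Then $f(p^*)\le-\varepsilon+(G+2|\zeta|)/H$.*

*Proof.* (i) Since $R\ge0$, induction on $t$ shows that each $d_i^p(t)$ is concave and piecewise linear in $p$. The Lipschitz bound is Lemma 1.

(ii) Let $d(t)=\sum_{s<t}D(s)$. Then
$$d(t)+Q(t)=q+a(t)+Z(t)+R^\top d(t),$$
where $Z=Z^A+Z^R$ is the sum of the centered arrival and routing martingales. As $D=\min\{S,Q\}$, this gives $d=\Psi(q+a+Z,S)$. Summing coordinates and taking expectations gives
$$H\,\mathbb Ey=|a(H)|-\mathbb E\langle r,d(H)\rangle.$$

We compare $d$ with $d^p$ by Lemma 1, in both directions, and bound $\mathbb E\sum_i\xi_i$ by Doob's $L^2$ inequality.

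- Each coordinate of $Z^A$ has conditional variance at most $C^2/4$ per slot, so arrivals contribute at most $G\sqrt H$.
- The service martingale has the same variance bound. A sum over an interval is at most twice its running maximum in absolute value, so service contributes at most $2G\sqrt H$.
- The conditional variances of the coordinates of $Z^R$ add up to at most $G$ per slot, so routing contributes at most $2\sqrt{NGH}\le2G\sqrt H$.

The total is $5G\sqrt H$. Under (2), we have $\mu_i(p)-S_i(t)\le\mathbb E[S_i(t)\mid\mathcal F_t]-S_i(t)$, so the bound on $\mathbb E\langle r,d^p(H)-d(H)\rangle$ is unchanged.

(iii) The path $d'(t)=tv$ equals $\Psi(x',c')$ for $c'=v$ and $x'(t)=t(\bar\lambda+\varepsilon e_j)+v$. We have $c'\le\mu(p^*)$ and $x_i'(t)-q_i-a_i(t)\le C+\zeta_i$. Also $\langle r,v\rangle=|\bar\lambda|+\varepsilon$. Lemma 1 gives
$$\langle r,d^{p^*}(H)\rangle\ge H(|\bar\lambda|+\varepsilon)-G-|\zeta|.$$
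Finally, $|a(H)|\le H|\bar\lambda|+|\zeta|$. ∎

## Appendix B: Proofs of Theorems 1–3

By Lemma 2(i), for all $p,u\in\mathcal P$,
$$|f((1-\alpha)p+\alpha u)-f(p)|\le\alpha G.\tag{3}$$

**Lemma 3 (Gradient Estimate).** *Let $\pi,p^*\in\mathcal P$, and let $\psi_m=\mathbb Ef((1-\alpha)\pi+\alpha U^m)$, where $U^m$ is uniform on the facet $u_m=0$. Then*
$$f(\pi)-f(p^*)\le2\alpha G+\frac{(1-\alpha)(M-1)}{\alpha}\langle p^*-\pi,\psi\rangle .$$

*Proof.* Put $h(u)=f((1-\alpha)\pi+\alpha u)$ and $\nu=p^*-\pi$. By convexity, for almost every $u\in\mathcal P$,
$$f((1-\alpha)p^*+\alpha u)\ge h(u)+\tfrac{1-\alpha}{\alpha}\,\partial_\nu h(u).$$
The facets of $\mathcal P$ are congruent, and the outward normal of facet $m$ points along $\frac1M\mathbf 1-e_m$. By the divergence theorem, the average of $\partial_\nu h$ over $\mathcal P$ equals $-\beta\sum_m\nu_m\mathbb Eh(U^m)$, where $\beta$ depends only on $M$. Applying the same identity to a linear function shows $\beta=M-1$. Average the displayed inequality over $\mathcal P$ and use (3) twice. ∎

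Cut a frame into consecutive intervals of $n^{2k}$ slots, and let $\lambda^{(k)}(t)$ be the average of $\lambda$ over the interval containing $t$. In particular $\lambda^{(0)}=\lambda$.

**Lemma 4 (Drift over an Epoch).** *Let $n\ge n_0$. Suppose an epoch $E$ of $n^{2k}$ slots starts with $X\ge2Gn^{2k}$. Conditionally on the past, the expected change of $X$ over $E$ is at most*
$$-\tfrac34\varepsilon n^{2k}+2\sum_{t\in E}|\lambda^{(k)}(t)-\lambda^{(k-1)}(t)|.$$

*Proof.* Some queue $j$ starts with at least $2Cn^{2k}$ packets, so it holds at least $\varepsilon H$ throughout $E$. Let $\bar\lambda$ be the average of $\lambda$ over $E$. Since $n^{2k}\ge w$, admissibility supplies $p^*$ and $v$ as in Lemma 2(iii). They are fixed at the start of the epoch. Index the blocks by $b=1,\dots,n$.

*The comparator.* Block $b$ consists of $n$ intervals of length $H/n=n^{2(k-1)}$. Any initial segment of the block is a union of whole intervals and at most one partial interval, so
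$$|\zeta|\le\frac{GH}{n}+\sum_{t\in\text{block }b}|\lambda^{(k-1)}(t)-\bar\lambda|.$$
As $H\ge n$, Lemma 2(iii) yields
$$\frac1n\sum_bf_b(p^*)\le-\varepsilon+\frac{3G}{n}+\frac{2}{n^{2k}}\sum_{t\in E}|\lambda^{(k)}(t)-\lambda^{(k-1)}(t)|.\tag{4}$$

*The learner.* Put $g_b=y_be_{J_b}$. Its entries lie in an interval of length at most $G$. By Hoeffding's lemma, block $b$ increases $\log\sum_me^{\theta_m}$ by at most $\eta\langle\pi_b,g_b\rangle+\eta^2G^2/8$. This potential starts at $\log M$ and ends at no less than $\eta\sum_b\langle p^*,g_b\rangle$. Hence
$$\frac1n\sum_b\langle p^*-\pi_b,g_b\rangle\le\frac{\log M+G^2/8}{\sqrt n}.\tag{5}$$

Let $\delta=5G/\sqrt n$, and let $\mathbb E_b$ condition on the history before $J_b$ is drawn. By Lemma 2(ii), each coordinate of $M\,\mathbb E_bg_b$ is within $\delta$ of the corresponding coordinate of $\psi_b$. By Lemma 2(ii) and (3), $\mathbb E_by_b\le f_b(\pi_b)+\alpha G+\delta$. Lemma 3 and (5) now give
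$$\frac1n\sum_b\mathbb E[y_b-f_b(p^*)]\le3\alpha G+\delta+\frac M\alpha\Big(\frac{M(\log M+G^2/8)}{\sqrt n}+2\delta\Big).$$
The right side plus $3G/n$ is at most
$$n^{-1/4}\big(11G+10MG+M^2\log M+M^2G^2/8\big)\le5M^3G^2n^{-1/4}\le\varepsilon/4.$$
Add (4) and multiply by $nH=n^{2k}$. ∎

**Lemma 5 (From Drift to Backlog).** *Cut time into periods, each of whose length $F$ is determined by the backlog $X$ at its start. Suppose that, for some $x_0$:*

- *if $X\ge x_0$, then $X\ge3\kappa GF$ and the conditional expected change of the backlog over the period is at most $-\varepsilon F/2$;*
- *if $X<x_0$, then $GF\le x_0$.*

*Then $\bar X\le16\kappa x_0$.*

*Proof.* Let $X'$ be the backlog at the end of a period, and let $\Sigma$ be the sum of the backlog over its slots.

If $X\ge x_0$, then conditionally $\mathbb E[X'^2-X^2]\le-\varepsilon FX+G^2F^2\le-\varepsilon FX/2$, and $\Sigma\le2FX$. Thus $\mathbb E[X'^2-X^2+\varepsilon\Sigma/4]\le0$.

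If $X<x_0$, then $X'^2-X^2\le3Gx_0F$ and $\Sigma\le2x_0F$. Thus $X'^2-X^2+\varepsilon\Sigma/4\le4Gx_0F$.

Sum over the periods that start before $T$, of which there are at most $T$. Those of the second kind have total length at most $T+x_0$, so
$$\frac\varepsilon4\sum_{t<T}\mathbb EX(t)\le X(0)^2+4Gx_0(T+x_0).\qquad∎$$

If a period starts with $X\ge3\kappa GF$, the backlog stays at least $2GF$ during it. Lemma 4 then applies to every epoch in the period, provided $n\ge n_0$.

**Proof of Theorem 1.** Consider a frame of length $F=n^{2L}$, and let $t$ be a uniformly random slot in it. For each $i$, the sequence $\lambda_i^{(L)}(t),\dots,\lambda_i^{(0)}(t)$ is a martingale with values in $[0,C]$. Its mean squared increments therefore sum to at most $C^2/4$. By Cauchy–Schwarz and summation over $i$,
$$\frac1L\sum_{k=1}^L\frac1F\sum_t|\lambda^{(k)}(t)-\lambda^{(k-1)}(t)|\le\frac{G}{2\sqrt L}.$$
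Suppose $n\ge n_0$, $L\ge16\kappa^2$, and the frame starts with $X\ge3\kappa GF$. The rates do not depend on the random scale $k$, so we may average Lemma 4 over $k$. The drift over the frame is at most
$$F\big(-\tfrac34\varepsilon+G/\sqrt L\big)\le-\varepsilon F/2.$$

For (b), apply Lemma 5 to the frames with $x_0=3\kappa Gn^{2L}$.

For (a), take $x_0=2^{4L_1^2}$, so that $\sqrt{x_0}\ge n_0\ge3\kappa G$. If $X\ge x_0$, the algorithm chooses $L\ge L_1$ and $n\ge n_0$. Its frame has length $F=2^{2L^2}\le\sqrt X$, whence $X\ge3\kappa GF$. If $X<x_0$, then $F\le\sqrt{x_0}$, so $GF\le x_0$. Lemma 5 applies. ∎

**Proof of Theorem 2.** Only the learner's part of Lemma 4 needs to be replaced. We use [18, Theorem 3.1]: with $\Gamma$ arms, $n$ rounds and losses in $[0,1]$ that may depend on the past, Exp3 has expected regret at most $\sqrt{2n\Gamma\log\Gamma}$ against each fixed arm. To define the losses of all arms in a block, sample an outcome of the block for each arm, conditionally on the past, before the arm is drawn.

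Under the new threshold, $\rho\ge32M\kappa$. We first bound the effect of clipping, which is absent if $\rho\ge G$. To ensure $\rho\ge G$, note that a $(w,\varepsilon)$-admissible sequence is also admissible for every smaller slack. The threshold in Theorem 2 is to be read with $\varepsilon$ replaced by $\min\{\varepsilon,1\}$; this changes the stated constants only when $\varepsilon>1$. Then $\kappa\ge G$, and no clipping occurs.

Since $\rho\ge M$, we have $\Gamma\le(\rho+1)^M\le e\rho^M\le en^{1/4}$. Using $\log\Gamma\le\Gamma/e$, the regret per block in units of $y$ is at most
$$2\rho\sqrt{2\Gamma\log\Gamma/n}\le5\rho n^{-1/4}\le5/\rho.$$
Some arm $p$ has $|p-p^*|\le M/\rho$. By Lemma 2(i) and the one-sided part of Lemma 2(ii), its conditional mean loss in block $b$ is at most $f_b(p^*)+MG/\rho+5G/\sqrt n$. Including the term $3G/n$ of (4), the total error is at most
$$\frac{5+MG+8G}{\rho}\le\frac{8MG}{\rho}\le\frac\varepsilon4.$$
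So Lemma 4 holds, and the proof of Theorem 1 is unchanged. ∎

**Proof of Theorem 3.** With $L=1$, each frame is one epoch. Group $\lceil8\kappa\rceil$ frames into a period of $W$ slots. Within an epoch, $|\lambda^{(1)}(t)-\lambda(t)|$ is at most the total variation of $\lambda$ in that epoch. The variation terms of Lemma 4 therefore sum to at most $2n^2G\le\varepsilon W/4$ over a period. Apply Lemma 5 with $x_0=3\kappa GW$. ∎

## Appendix C: Proof of Theorem 4

**The Network.** Packets move from queue $i$ to queue $i+1$, and leave from queue $N$. From upstream to downstream, divide the line into levels $L,L-1,\dots,0$ of $16L$ queues each. A level consists of $8L$ *pairs* $(i,i+1)$ with $i$ odd.

For $1\le k\le L$, let $z^k$ be alternately $+1$ and $-1$ on the odd queues of level $k$, and zero elsewhere. Its entries sum to zero. The $2L$ controllers offer $S_i=i+1\pm z_i^k$. We write $z(t)\in\{\pm z^1,\dots,\pm z^L\}$ for the scheduler's choice.

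**The Arrivals.** For each $k\ge1$, cut time into *$k$-windows* of $T_k=7L2^k$ slots, and give each window a sign. The family is indexed by the collection $\sigma$ of all these signs.

In a slot $t\equiv k\pmod L$, let $z^*(t)$ be $z^k$ times the sign of the current $k$-window. Let $Y_0(t)$ be independent Bernoulli($\varepsilon$) variables, and define the arrivals by
$$\sum_{j\le i}A_j(t)=i+1+z_i^*(t)-Y_0(t),\qquad i=1,\dots,N.$$
Then $A_i(t)\in\{0,1,2,3\}$. Given $\sigma$, the mean load on every queue in slot $t$ is $\varepsilon$ less than the service offered by controller $z^*(t)$. So $\lambda(t)+\varepsilon e_j\in\Lambda$ for all $t$ and $j$. Since $\Lambda$ is convex, the rates are $(1,\varepsilon)$-admissible.

**The Dynamics.** For $i\ge1$, let $Y_i=S_i-D_i$ be the unused service, and let $P_i=Q_i-(i+1)$. Put $Y=\sum_{i=0}^NY_i$. With $z_0=z_0^*=0$,
$$P_i(t+1)-P_i(t)=(z_i^*-z_i)-(z_{i-1}^*-z_{i-1})+Y_i-Y_{i-1},\tag{6}$$
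where the right side is evaluated at $t$. Since $Y_i=(z_i-P_i)^+$,
$$P_i\ge-1-Y_i,\qquad\text{and}\qquad Y_i>0\ \Rightarrow\ P_i\le0.\tag{7}$$

The *stock* of a pair $(i,i+1)$ is $P_i+P_{i+1}$. By (6), it changes by $Y_{i+1}-Y_{i-1}$ per slot. Call level $k\ge1$ *stocked* if all its pairs have stock at least $8\cdot2^k$. Level $0$ is always called stocked.

Let $V_i=Q_1+\dots+Q_i$, which changes by $z_i^*-z_i+Y_i-Y_0$ per slot. The sum $\sum_iV_i$ lies in $[0,NX]$ and changes by $Y-(N+1)Y_0$. Therefore
$$\mathbb E\sum_{t<T}Y(t)\le N\,\mathbb EX(T)+(N+1)\varepsilon T.\tag{8}$$

**Lemma 6 (Late News Forces Waste).** *Fix $k\ge1$ and $t$, and let $I=[t_0,t_0+T_k)$ be the first $k$-window with $t_0\ge t$. Fix the randomness of a reward-only scheduler, the sequence $Y_0$, and all signs except that of $I$. This gives two runs, which agree up to time $t_0$. Suppose that at time $t$ level $k-1$ is stocked and level $k$ is not. Then, in at least one run,*
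$$\sum_{t\le s<t+2T_k}Y(s)\ge2^k.$$

*Proof.* Put $B=2^k$, and suppose the sum is less than $B$ in both runs. The interval $[t,t+2T_k)$ contains $I$ and the time $t_0+T_k$. Throughout this interval, (7) gives $P_i\ge-B$ for all $i$, and every stock is within $B$ of its value at time $t$.

*Step 1: the scheduler acts identically in both runs throughout $I$.* Suppose its actions first differ at $\tau\in I$. Let $\tau_i$ be the first slot in which $D_i$ differs between the runs. Since
$$X(s+1)-X(s)=N+1-Y_0(s)-D_N(s),$$
we have $\tau_N<\tau$.

Let $i_0$ be the last queue of level $k$. Queues $i>i_0$ have the same external arrivals in both runs. If such a queue has $\tau_i<\tau$, it is offered the same service at $\tau_i$ in both runs. Then $Q_i(\tau_i)$ must differ, so $\tau_{i-1}<\tau_i$. Hence
$$t_0\le\tau_{i_0}<\tau_{i_0+1}<\dots<\tau_N<\tau.$$
For $k=1$ this gives $\tau-t_0\ge16L>T_1$, a contradiction.

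For $k\ge2$, take a pair $(i,i+1)$ of level $k-1$. Its stock starts at no less than $4B$, so it stays at least $3B$. At time $\tau_i$ one run has $Y_i>0$, and by (7) that run has $P_{i+1}(\tau_i)\ge3B$. The other run has the same value, because $D_i$ and $D_{i+1}$ agree before $\tau_i$.

At time $\tau_{i+1}$ one run has $Y_{i+1}>0$, and so $P_{i+1}\le0$. By (6), $P_{i+1}$ falls by at most $2+Y_i$ per slot. Thus $2(\tau_{i+1}-\tau_i)+B\ge3B$, which gives $\tau_{i+1}-\tau_i\ge B$. Adding over the $8L$ pairs gives $\tau-t_0\ge8LB>T_k$, again a contradiction.

*Step 2: identical actions cannot suit both runs.* Take a pair $(i,i+1)$ of level $k$ with stock below $8B$ at time $t$. At time $t_0+T_k$ its stock is below $9B$, and both of its entries are at least $-B$. So $P_i\in[-B,10B)$ in both runs, and the two values differ by less than $11B$.

On the other hand, $I$ contains $7B$ slots congruent to $k$ modulo $L$. The sums $\sum_{s\in I}z_i^*(s)$ in the two runs therefore differ by $14B$. The actions agree by Step 1, and the $Y$ terms of (6) contribute less than $B$ in absolute value in each run. The two values of $P_i(t_0+T_k)$ thus differ by at least $12B$, a contradiction. ∎

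**Proof of Theorem 4(a).** Suppose some reward-only scheduler has $\bar X<2^L$ for every $\sigma$. Draw the signs independently and uniformly.

For each $\sigma$, the function $t\mapsto\mathbb E[X(t)\mid\sigma]$ is nonnegative and $G$-Lipschitz, and it has bounded time averages. It is therefore $o(t)$. Bounded convergence gives $\mathbb EX(T)=o(T)$.

Let $\mathcal E_k(t)$ be the event that at time $t$ level $k-1$ is stocked and level $k$ is not. Flipping the sign of the window in Lemma 6 preserves both the probability measure and this event. Hence
$$\Pr(\mathcal E_k(t))\le2^{1-k}\,\mathbb E\sum_{t\le s<t+2T_k}Y(s).$$
If level $L$ is not stocked at time $t$, some $\mathcal E_k(t)$ occurs. Sum over $k$ and over $t<T$, using $2^{1-k}\cdot2T_k=28L$ and (8):
$$\sum_{t<T}\Pr(\text{level }L\text{ is not stocked at }t)\le28L^2(N+1)\varepsilon T+o(T)=\frac T2+o(T).\tag{9}$$

When level $L$ is stocked, $X\ge64\cdot2^L$. By Markov's inequality, for each $\sigma$ the time-averaged conditional probability that level $L$ is stocked has upper limit at most $1/64$. By the reverse Fatou lemma, the same holds after averaging over $\sigma$. This contradicts (9). ∎

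**Proof of Theorem 4(b).** A scheduler that sees $Q$ can recover $A(t-1)$, and from it $z^*(t-1)$. Let it play $z(t)=z^*(t-1)$, with an arbitrary first action.

Over any stretch of slots with $Y_i=0$, the terms $z_i^*-z_i$ telescope, so $V_i$ rises by at most $2$. After a slot with $Y_i>0$, queue $i$ holds only newly arrived packets, so $V_i\le V_{i-1}+2C$, where $V_0=0$. From an empty start it follows that
$$\sup_tV_i(t)\le\sup_tV_{i-1}(t)+2C+2.$$
Hence $X=V_N\le2N(C+1)$. ∎

## References

[1] M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Better than the best: Gradient-based improper reinforcement learning for network scheduling. arXiv:2105.00210, 2021.

[2] M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Actor-critic based improper reinforcement learning. *ICML*, 2022.

[3] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

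[4] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

[5] J. Huang, L. Golubchik, L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.

[6] Y. Dai, L. Huang. Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks. arXiv:2408.16215, 2024.

[7] A. Mohan, A. Gopalan, A. Kumar. Reduced-state, optimal scheduling for decentralized medium access control of a class of wireless networks. *IEEE/ACM Trans. Networking*, 2020.

[8] D. Wang, Q. Zhang, L. Ying. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186, 2026.

[9] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

[10] A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. *NeurIPS*, 2022.

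[11] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Computation Theory*, 2013.

[12] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: Competing with stateful policies. arXiv:1407.7635, 2014.

[13] J. M. Harrison, M. I. Reiman. Reflected Brownian motion on an orthant. *Annals of Probability*, 1981.

[14] H. Chen, A. Mandelbaum. Discrete flow networks: Bottleneck analysis and fluid approximations. *Mathematics of Operations Research*, 1991.

[15] J. Gaitonde, É. Tardos. Stability and learning in strategic queuing systems. *EC*, 2020.

[16] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, D. P. Williamson. Adversarial queuing theory. *Journal of the ACM*, 2001.

[17] H. L. Lee, V. Padmanabhan, S. Whang. Information distortion in a supply chain: The bullwhip effect. *Management Science*, 1997.

[18] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

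**Note on Theorem 2.** Its statement in Section 3.2 omits a restriction that the proof needs: the explicit thresholds and bounds are proved for $\varepsilon\le1$. For larger slack they hold with $\varepsilon$ replaced by $1$. The stability of the parameter-free variant, and Theorems 1, 3 and 4, are unaffected.
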